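\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Wf}{\mathrm{Wf}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ps}{p^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Constant Function Market Making, Welfare Loss and\\
Asymptotically Optimal Curves for Homogeneous Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study i.i.d.\ traders with a common smooth concave utility and bounded endowments, who trade with a fee-less constant function market maker (CFMM) whose initial reserves are worth $\lambda$. If the Walrasian equilibrium is interior and stable, one explicit curve built from the equilibrium price brings long-run welfare and average price within $O(\lambda^{-2})$ of their Walrasian values. If the utility is homogeneous of degree one and net trades are nondegenerate, the least welfare loss over all CFMMs is $(\gamma+o(1))\lambda^{-2}$, and we identify $\gamma$ for any number of assets. In these economies the constant sum curve loses at least order $\lambda^{-1}$. A builder with the same inventory, who sees blocks of $o(\lambda^2)$ traders and allocates at will, cannot improve on $\gamma$.
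\end{abstract}

\section{Introduction}

A constant function market maker (CFMM) lets traders who never meet exchange assets through a common inventory \cite{AC20}. Mazorra and Della Penna \cite{MDP}, building on \cite{FDR}, ask how close it comes to a Walrasian market when traders have random endowments. Their main welfare result is that the constant sum curve at the equilibrium price attains the Walrasian welfare as the liquidity $\lambda$ tends to infinity \cite[Proposition 3.11]{MDP}. They state a similar limit for average prices \cite[Theorem 3.13]{MDP}. They give no rates, and they leave open which curve maximizes welfare.

We prove that an explicit curve achieves the rate $O(\lambda^{-2})$, for both welfare and price, in smooth economies with an interior stable equilibrium (Theorem \ref{thm:rate}). For two assets, stability follows from uniqueness and regularity. For more assets it is a restriction that \cite{MDP} does not make. We then answer the open question to leading order for utilities that are homogeneous of degree one, such as Cobb--Douglas and CES, with nondegenerate net trades. The optimal loss is $(\gamma+o(1))\lambda^{-2}$ (Theorem \ref{thm:opt}), the constant sum curve loses at least $c/\lambda$ (Proposition \ref{prop:sum}), and a block builder with the same inventory and blocks of size $o(\lambda^2)$ cannot lower $\gamma$ (Theorem \ref{thm:builder}). Like the constant sum curve of \cite{MDP}, our curves are designed with knowledge of the economy.

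Earlier work on curve design optimizes other objectives, such as the fraction of trades settled \cite{GRGM} or the profit of the liquidity provider \cite{MMR}. Huang, Wang and Wang \cite{HWW} prove Pareto optimality results for two fixed agents who share a CFMM. We know of no earlier rate for the model of \cite{MDP}. Inverse-square laws, in some cases up to logarithms, are known for the centralized control of a single buffer \cite{Tse,BG,SK}, as is the inverse-linear loss of static policies \cite{OSHB}. Here the inventory has any dimension, the traders choose their own trades, and the only control is one convex set. Our constant is a version of the state-constrained ergodic constant of Lasry and Lions \cite{LL}. The use of convex envelopes is adapted from Alvarez, Lasry and Lions \cite{ALL}, and the drift argument for Theorem \ref{thm:rate} is in the spirit of Kanoria and Qian \cite{KQ}.

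\section{Preliminaries}

\subsection{Welfare in Walrasian equilibrium}

There are $l\ge2$ assets. We write $x\gg0$ if every coordinate of $x$ is positive. Traders share a utility $U:\R^l_+\to\R$ and draw endowments $\Delta$ from a distribution $\cD$ with mean $\mu$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $U$ is continuous, concave and nondecreasing. On $\{U>U(0)\}$ it is strictly increasing and strictly quasiconcave. On $\R^l_{++}$ it is $C^3$, and $D^2U(x)$ is negative definite on $\nabla U(x)^\perp$.
\item[(A2)] $\cD$ has compact support in $\R^l_+$, and $\Pr[\Delta\gg0]>0$.
\end{itemize}
In particular $U(x)>U(0)$ and $\nabla U(x)\gg0$ for $x\gg0$. For a price $p\gg0$, let $X(p,w)$ be the unique maximizer of $U$ on $\{x\ge0:p\cdot x\le w\}$. It is continuous in $(p,w)$. Put
\[
\zeta(\Delta,p)=X(p,p\cdot\Delta),\qquad Z(p)=\E[\zeta(\Delta,p)]-\mu .
\]
A \textbf{Walrasian equilibrium price} is a vector $\ps\gg0$ with $Z(\ps)=0$. Its \textbf{social welfare} is $\Wf(\cD,U)=\E[U(\zeta(\Delta,\ps))]$.

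The equilibrium is \textbf{interior} if $\zeta(\Delta,\ps)\gg0$ on the support of $\cD$. The implicit function theorem then shows that $X$ is $C^2$ near the compact set of pairs $(\ps,\ps\cdot\Delta)$. We write $J=DZ(\ps)$. Homogeneity of demand and Walras' law give $J\ps=J^{\top}\ps=0$.

\begin{definition}
An interior equilibrium is \textbf{stable} if $\ps\cdot Z(p)>0$ for every $p\gg0$ not proportional to $\ps$, and $q\cdot Jq<0$ for every $q\notin\R\ps$.
\end{definition}

The first inequality is the classical condition of Arrow, Block and Hurwicz \cite{ABH}. The second is its infinitesimal form.

\begin{examples} An interior equilibrium is stable in each of the following cases.
\begin{itemize}
\item There are two assets, the equilibrium is unique up to scale, and $J\ne0$. Indeed $Z_1(s,1)$ is positive for small $s$ and negative for large $s$ by Lemma \ref{lem:boundary}. It has a single zero $s^\star$, where its derivative must be negative. Finally, $(s^\star,1)\cdot Z(s,1)=(s^\star-s)Z_1(s,1)$.
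\item The assets are gross substitutes: $\partial Z_i/\partial p_j>0$ for $i\ne j$. The first inequality is proved in \cite{ABH}. The second follows from $q\cdot Jq=-\frac12\sum_{i\neq j}\ps_iJ_{ij}\ps_j(q_i/\ps_i-q_j/\ps_j)^2$.
\item $U$ is homogeneous. Then $Z(p)=\zeta(\mu,p)-\mu$ is the excess demand of a single trader. The first inequality is revealed preference, and $J$ is a Slutsky matrix.
\end{itemize}
\end{examples}

\subsection{Constant function market makers}

A fee-less CFMM is given by initial reserves $R_1$ and a function $C:\R^l_+\to\R\cup\{-\infty\}$ that is nondecreasing, quasiconcave and upper semicontinuous. It accepts the trades that leave its reserves in the closed convex \textbf{reserve set}
\[
\cR=\{r\in\R^l_+:C(r)\ge C(R_1)\}.
\]
We do not require $C$ to be smooth. Where it is, the marginal price is $\nabla C$. We write $\hat p=p/\|p\|_1$ for a normalized price.

\section{Constant function market makers with Walrasian demand}

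This section bounds the distance between a CFMM and the Walrasian market, and then optimizes over curves. The proofs are in the appendix.

\subsection{Model}

We use the model of \cite{MDP}. Fix $R\gg0$ with $\ps\cdot R=1$ and let $R_1=\lambda R$, so that $\lambda$ is the value of the initial reserves. Trader $t$ has an independent endowment $\Delta_t\sim\cD$ and chooses
\[
x_t\in\arg\max\{U(x):x\ge0,\ R_t+\Delta_t-x\in\cR\},\qquad R_{t+1}=R_t+\Delta_t-x_t .
\]
Ties are broken measurably, without knowledge of future endowments, in favor of a coordinatewise maximal bundle. So no trader leaves behind what she could take for free. For continuous $C$ this gives $C(R_t)=C(R_1)$.

\begin{definition}
The \textbf{average social welfare} of $G^\lambda=(\lambda R,C,U,\cD)$ over $T$ periods is
\[
\Wf_T(G^\lambda)=\frac1T\sum_{t=1}^T\E[U(x_t)].
\]
Its lower and upper limits as $T\to\infty$ are $\underline\Wf(G^\lambda)$ and $\overline\Wf(G^\lambda)$.
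\end{definition}

None of our results assumes that the reserves have a stationary distribution.

\subsection{Welfare and average price}

Consider the curve
\[
C_a(r)=\ps\cdot r+a\sum_{i=1}^l\log r_i .
\]
Like StableSwap \cite{Ego}, it blends the constant sum and constant product rules. The weight $a$ stays fixed as the liquidity grows.

\begin{theorem}\label{thm:rate}
Let $\ps$ be an interior stable equilibrium. For every sufficiently large $a$ there are $K,\lambda_0$ such that the following holds for $G^\lambda=(\lambda R,C_a,U,\cD)$ and $p_t=\nabla C_a(R_t)$. For all $\lambda\ge\lambda_0$ and $T\ge1$,
\[
\bigl|\Wf_T(G^\lambda)-\Wf(\cD,U)\bigr|
+\Bigl|\frac1T\sum_{t=1}^T\E[\hat p_t]-\hat p^\star\Bigr|
+\frac1T\sum_{t=1}^T\E|\hat p_t-\hat p^\star|^2
\le K\Bigl(\frac1{\lambda^2}+\frac\lambda T\Bigr).
\]
\end{theorem}

\subsection{Optimal curves}

For general $U$, the Walrasian allocation need not maximize average utility, because redistributing wealth may raise it. We now turn to a class of economies in which it does.

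Let $U$ be homogeneous of degree one, scaled so that $U(\mu)=1$. Then $\ps=\nabla U(\mu)$ is the equilibrium price, and
\[
\ps\cdot\mu=1,\qquad U(x)\le \ps\cdot x,\qquad \zeta(\Delta,\ps)=(\ps\cdot\Delta)\mu,\qquad \Wf(\cD,U)=1 .
\]
Let $H=\{y:\ps\cdot y=0\}$, and let $\Pi x=x-(\ps\cdot x)\mu$ be the projection onto $H$ along $\mu$. The vector $\Pi\Delta$ is a trader's net sale at equilibrium, and it has mean zero. Three objects on $H$ determine the optimal loss:
\begin{itemize}
\item the covariance $\Sigma$ of $\Pi\Delta$;
\item the substitution matrix $S=A^{-1}$, where $A$ is the form $-D^2U(\mu)$ restricted to $H$;
\item the open simplex $\Omega=\{y\in H:\mu+y\gg0\}$ of reserve compositions.
\end{itemize}

\begin{definition}
An economy as above is a \textbf{nondegenerate homogeneous economy} if $\Sigma$ is positive definite on $H$. Its \textbf{loss constant} is
\[
\gamma=\sup_V\ \min_{y\in\overline\Omega}\cL[V](y),\qquad
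\cL[V]=\tfrac12\tr(\Sigma D^2V)-\tfrac12\nabla V\cdot S\nabla V,
\]
where $V$ ranges over the smooth functions on a neighborhood of $\overline\Omega$ in $H$.
\end{definition}

One may think of $V$ as the height of a curve above the constant sum plane. The first term of $\cL[V]$ is what the next trader loses to slippage. The second is what she gains from being quoted a price other than $\ps$.

\begin{proposition}\label{prop:gamma}
In a nondegenerate homogeneous economy, $0<\gamma<\infty$. If $\Sigma=\kappa S$ for a scalar $\kappa$, then $\gamma=\kappa\Lambda/2$, where $\Lambda$ is the first Dirichlet eigenvalue of $-\tr(\Sigma D^2)$ on $\Omega$. In particular, for two assets $\Omega$ is an interval of length $|\Omega|$, and
\[
\gamma=\frac{\pi^2\Sigma^2}{2S|\Omega|^2}.
\]
\end{proposition}

\begin{theorem}\label{thm:opt}
In a nondegenerate homogeneous economy, the following hold as $\lambda\to\infty$.
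\begin{enumerate}
\item[(i)] There are concave curves $C^\lambda$, with initial reserves $\lambda R$, such that at every state of the reserve set an arriving trader has expected utility at least $1-(\gamma+o(1))\lambda^{-2}$. Their reserves always satisfy $\ps\cdot R_t\le\lambda+o(\lambda)$.
\item[(ii)] Uniformly over all curves $C$, we have $\overline\Wf(\lambda R,C,U,\cD)\le1-(\gamma-o(1))\lambda^{-2}$.
\end{enumerate}
Consequently, with either $\underline\Wf$ or $\overline\Wf$ on the left,
\[
\sup_C\Wf(\lambda R,C,U,\cD)=\Wf(\cD,U)-\frac{\gamma+o(1)}{\lambda^2}.
\]
\end{theorem}

Part (ii) shows that no choice of curve improves the welfare exponent in Theorem \ref{thm:rate} in general.

Mazorra and Della Penna give one economy in which the constant sum curve is not optimal \cite[Theorem 3.10]{MDP}. In our class it always has the wrong order.

\begin{proposition}\label{prop:sum}
In a nondegenerate homogeneous economy there is $c>0$ such that the curve $C(r)=\ps\cdot r$ has $\overline\Wf(G^\lambda)\le1-c/\lambda$ for all $\lambda\ge1$.
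\end{proposition}

\textbf{Example}: Let $U(x)=2(x_1\cdots x_l)^{1/l}$ and let $\cD$ be uniform on $[0,1]^l$. For $l=2$, these are the preferences and endowments simulated in \cite{MDP}. Here $\Sigma=I/12$ and $A=4I/l$, so $\kappa=1/(3l)$. The set $\Omega$ is a regular simplex of side $s=l/\sqrt2$. For two assets we get $\gamma=\pi^2/288$. For three assets, the first Dirichlet eigenvalue $16\pi^2/(3s^2)$ of the equilateral triangle gives $\gamma=4\pi^2/729$.

\section{Block builders in the exchange economy}

A CFMM handles one trader at a time and must let her choose her trade. We compare it with a builder who has neither limitation.

\begin{definition}
A \textbf{builder with block size $m$ and inventory bound $\lambda'$} starts with reserves $\lambda R$ and receives the traders in consecutive blocks of $m$. It observes the endowments in the current block and assigns arbitrary bundles $x_t\ge0$, possibly using the past and private randomness. After each block its reserves must be nonnegative and worth at most $\lambda'$ at the price $\ps$.
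\end{definition}

There are no incentive or participation constraints. The inventory bound prevents the builder from enlarging its reserves by taxing traders.

\begin{theorem}\label{thm:builder}
In a nondegenerate homogeneous economy, let $m=o(\lambda^2)$ and $\lambda'=\lambda+o(\lambda)$. Uniformly over builders with block size $m$ and inventory bound $\lambda'$,
\[
\overline\Wf\le1-(\gamma-o(1))\lambda^{-2}.
\]
\end{theorem}

The curves of Theorem \ref{thm:opt}(i) are themselves such builders, with $m=1$. So the bound is attained without any batching. Their guarantee holds at every state, which also limits the harm that a builder can do by manipulating the pool.

\begin{corollary}
In a nondegenerate homogeneous economy, suppose a builder censors, reorders and inserts transactions on the curve $C^\lambda$. Consider an included trader whose endowment has law $\cD$ and is independent of the state she meets. Her expected utility is still at least $1-(\gamma+o(1))\lambda^{-2}$.
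\end{corollary}
\begin{proof}
Every accepted trade leaves the reserves in $\cR$. Condition on the state and apply Theorem \ref{thm:opt}(i).
\end{proof}

\section{Future Work}

We have found the optimal constant only for homogeneous utilities. For other utilities, a curve also redistributes wealth among traders who value it differently, and the optimum remains open. We have proved no rate for unstable equilibria. It would also be useful to know how the optimal loss changes when $\ps$ is known only approximately, or when a builder can sandwich a trader whose endowment it has seen.

\begin{thebibliography}{99}
\bibitem{ALL} O. Alvarez, J.-M. Lasry and P.-L. Lions. Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.} 76 (1997).
\bibitem{AmC} H. Amann and M. G. Crandall. On some existence theorems for semi-linear elliptic equations. \emph{Indiana Univ. Math. J.} 27 (1978).
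\bibitem{AC20} G. Angeris and T. Chitra. Improved price oracles: constant function market makers. \emph{AFT} 2020.
\bibitem{ABH} K. J. Arrow, H. D. Block and L. Hurwicz. On the stability of the competitive equilibrium, II. \emph{Econometrica} 27 (1959).
\bibitem{BG} R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. \emph{IEEE Trans. Inform. Theory} 48 (2002).
\bibitem{Ego} M. Egorov. StableSwap: efficient mechanism for stablecoin liquidity. White paper, 2019.
\bibitem{FDR} R. Frongillo, N. Della Penna and M. Reid. Interpreting prediction markets: a stochastic approach. \emph{NIPS} 2012.
\bibitem{GRGM} M. Goyal, G. Ramseyer, A. Goel and D. Mazi\`eres. Finding the right curve: optimal design of constant function market makers. \emph{EC} 2023. arXiv:2212.03340.
\bibitem{HWW} M. Huang, R. Wang and Y. Wang. Equilibrium in closed constant-function market maker economies. arXiv:2608.23915.
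\bibitem{KQ} Y. Kanoria and P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. arXiv:1903.02764.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. \emph{Math. Ann.} 283 (1989).
\bibitem{MDP} B. Mazorra and N. Della Penna. Constant function market making, social welfare and maximal extractable value. arXiv:2211.07220.
\bibitem{MMR} J. Milionis, C. C. Moallemi and T. Roughgarden. A Myersonian framework for optimal liquidity provision in automated market makers. arXiv:2303.00208.
\bibitem{OSHB} C. Onyeze, S. R. Sinclair, C. Hssaine and S. Banerjee. Sequential fair allocation with replenishments: a little envy goes an exponentially long way. arXiv:2508.21753.
\bibitem{SK} R. Srivastava and C. E. Koksal. Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage. arXiv:1009.0569.
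\bibitem{Tse} D. N. C. Tse. \emph{Variable-rate lossy compression and its effects on communication networks}. PhD thesis, MIT, 1994.
\end{thebibliography}

\appendix
\section{Appendix}

The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $\lambda$, on time or on the state.

\begin{lemma}\label{lem:boundary}
Let $\Delta\gg0$, $p_n\gg0$ and $w_n\ge p_n\cdot\Delta$. If $p_n\to\bar p\ne0$ and $\bar p_j=0$ for some $j$, then $|X(p_n,w_n)|\to\infty$.
\end{lemma}
\begin{proof}
Otherwise $X(p_n,w_n)\to\bar x$ along a subsequence. Then $\bar p\cdot\bar x\ge\bar p\cdot\Delta>0$ and $U(\bar x)\ge U(\Delta)>U(0)$. Let $e_j$ be the $j$th unit vector. For $s<1$ close to $1$, the bundle $s\bar x+e_j$ is strictly better than $\bar x$ and strictly cheaper at $\bar p$. This contradicts the optimality of $X(p_n,w_n)$ for large $n$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:rate}}:
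We show that traders withdraw value from the pool whenever its price is away from $\ps$. The pool has only so much value to lose, so this bounds the average price error.

\emph{Step 1: one trade.} Fix a state $r\gg0$ and an endowment $\Delta$ in the support of $\cD$. Interiority gives $\Delta\ne0$. Let $x$ be the chosen bundle, and put
\[
z=x-\Delta,\qquad r'=r-z,\qquad q=(a/r_i)_i,\qquad p=\ps+q=\nabla C_a(r),\qquad p'=\nabla C_a(r').
\]
We claim that
\begin{equation}\label{eq:trade}
p\cdot z\le0\le p'\cdot z,\qquad x=X(p',p'\cdot x).
\end{equation}
The inequalities follow from concavity of $C_a$ and $C_a(r')=C_a(r)$. If the equality failed, some $x'$ would have $U(x')>U(x)$ and, after a slight shrinking, $p'\cdot x'<p'\cdot x$. A small step from $x$ toward $x'$ would then be feasible and better. We write $\bar z(r)=\E[z]$.

\emph{Step 2: prices near $\ps$.} Let $|q|\le\rho$, with $\rho$ small and $a$ large. The constants in this step depend on neither $\rho$ nor $a$.

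From $x\ge0$ and $p\cdot z\le0$ we get $|z|\le K$. Since $r_i\ge a/\rho$, we have $r_i'\ge r_i/2$, and therefore
\[
|p'_i-p_i|=\frac{a|z_i|}{r_ir'_i}\le \frac{Kq_i^2}{a}.
\]
By \eqref{eq:trade}, $|p\cdot z|\le|p'-p||z|$. Hence $p'\cdot x=p\cdot\Delta+O(|q|^2/a)$. Smoothness of $X$ gives
\begin{equation}\label{eq:local}
x=\zeta(\Delta,p)+O(|q|^2/a),\qquad \bar z(r)=Jq+O(|q|^2).
\end{equation}
Walras' law gives $\ps\cdot Z(p)=-q\cdot Z(p)$, so
\[
\ps\cdot\bar z(r)=-q\cdot Jq+O\bigl((\rho+1/a)|q|^2\bigr).
\]
Write $q=s\ps+q^\perp$ with $q^\perp\perp\ps$. Stability gives $-q\cdot Jq\ge c|q^\perp|^2$. Looking at the smallest coordinate of $q$ gives $|s|\le K(|q^\perp|+\min_iq_i)$. We can therefore fix $\rho$ so small that, for all large $a$,
\begin{equation}\label{eq:near}
\ps\cdot\bar z(r)\ge c|q|^2-K\min_iq_i^2\qquad\text{whenever }|q|\le\rho .
\end{equation}

\emph{Step 3: prices far from $\ps$.} We claim that there is $c>0$ such that, if $a$ is large enough and $\min_iq_i$ is small enough, then
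\begin{equation}\label{eq:far}
\ps\cdot\bar z(r)\ge c\qquad\text{whenever }|q|\ge\rho .
\end{equation}
Otherwise there are $a_n\to\infty$ and states $r_n$ with $|q_n|\ge\rho$ and $\limsup_n\ps\cdot\E[z_n]\le0$, such that $q_{n,j}\to0$ for a fixed $j$. After passing to a subsequence, one of two cases holds.

Suppose first that $q_n\to\bar q$. Then $\bar q\ne0$ and $\bar q_j=0$, so $\bar p=\ps+\bar q$ is not proportional to $\ps$. By \eqref{eq:trade}, the trades $z_n$ are uniformly bounded. As in Step 2, $p_n'\to\bar p$ and $p'_n\cdot x_n\to\bar p\cdot\Delta$. Thus $x_n\to\zeta(\Delta,\bar p)$. Bounded convergence gives $\ps\cdot\E[z_n]\to\ps\cdot Z(\bar p)>0$, a contradiction.

Suppose next that $q_{n,i}\to\infty$ for some $i$. Fix $\Delta\gg0$. Then $p'_{n,i}\ge a_n/(r_{n,i}+\Delta_i)\to\infty$. If $x_n$ were bounded along a subsequence, then $p'_{n,j}\to\ps_j$ along it. The $j$th coordinate of $\hat p'_n$ would then tend to zero, and \eqref{eq:trade} and Lemma \ref{lem:boundary} would contradict boundedness. So $\ps\cdot z_n\to\infty$ whenever $\Delta\gg0$. For every $\Delta$ we have $\ps\cdot z_n\ge-\ps\cdot\Delta$. By (A2) and Fatou's lemma, $\ps\cdot\E[z_n]\to\infty$, again a contradiction.

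\emph{Step 4: averaging.} Fix a large $a$, on which constants may now depend. For large $\lambda$, every state satisfies
\[
\lambda\le C_a(\lambda R)=C_a(r)\le K\max_ir_i,
\]
so $\min_iq_i\le K/\lambda$. By \eqref{eq:near} and \eqref{eq:far}, there is $K_0$ such that every state satisfies
\[
\psi(r):=\ps\cdot\bar z(r)+K_0\lambda^{-2}\ge c\min(|q|^2,1).
\]
Since $\sum_{t\le T}\E[\bar z(R_t)]=R_1-\E[R_{T+1}]$, we have
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\E[\psi(R_t)]+\ps\cdot\E[R_{T+1}]=\lambda+K_0T\lambda^{-2}.
\end{equation}
Both terms on the left are nonnegative, so each is at most the right side.

Let $f(r)$ be one of the following: the expected utility of the next trader, a coordinate of $\hat p$, or $|\hat p-\hat p^\star|^2$. Let $f^\star$ be its Walrasian value. For $|q|\le\rho$, \eqref{eq:local} shows that $f$ agrees up to $O(|q|^2)$ with a $C^2$ function of $p$ that is homogeneous of degree zero. Hence $f(r)=f^\star+g\cdot q+O(|q|^2)$ for some $g\perp\ps$. By stability the range of $J^\top$ is $(\ps)^\perp$, so $g=J^\top\eta$ for some $\eta$. Using \eqref{eq:local} again,
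\begin{equation}\label{eq:corrector}
|f(r)-f^\star-\eta\cdot\bar z(r)|\le K\psi(r).
\end{equation}
This also holds for $|q|\ge\rho$. There the left side is at most $K(1+\E|x|)$, because $|U(x)|\le K(1+|x|)$. Moreover $\E|x|\le K\E[\ps\cdot x]\le K(1+\psi(r))$ and $\psi(r)\ge c$.

Summing \eqref{eq:corrector} along the process and using \eqref{eq:telescope},
\[
\Bigl|\sum_{t=1}^T(\E[f(R_t)]-f^\star)\Bigr|
\le|\eta|\,\bigl|R_1-\E[R_{T+1}]\bigr|+K\sum_{t=1}^T\E[\psi(R_t)]
\le K(\lambda+T\lambda^{-2}).
\]
Dividing by $T$ finishes the proof. $\square$

From here on the economy is nondegenerate and homogeneous. We will use two facts. First, for small $u\in H$,
\begin{equation}\label{eq:taylor}
U(\mu+u)=1-\tfrac12u\cdot Au+O(|u|^3).
\end{equation}
Second, replacing $\Omega$ by $s\Omega$ in the definition of $\gamma$ gives $\gamma/s^2$, by the substitution $V(y/s)$. Note that $0\in\Omega$.

\textbf{Proof of Proposition \ref{prop:gamma}}:
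Let $\phi\in C_c^\infty(\Omega)$ with $\int\phi^2=1$. For any $V$, integrating by parts and completing the square gives
\[
\min_{\overline\Omega}\cL[V]\le\int\cL[V]\phi^2
=\int\Bigl(-\phi\nabla V\cdot\Sigma\nabla\phi-\tfrac12\phi^2\nabla V\cdot S\nabla V\Bigr)
\le\frac12\int\nabla\phi\cdot\Sigma A\Sigma\nabla\phi .
\]
So $\gamma<\infty$. If $\Sigma=\kappa S$, taking the infimum over $\phi$ gives $\gamma\le\kappa\Lambda/2$.

Conversely, take any $\kappa>0$ with $\Sigma\succeq\kappa S$. Let $\phi>0$ be the first Dirichlet eigenfunction on $(1+\eps)\Omega$, and let $V=-\kappa\log\phi$. Then
\[
\cL[V]=\frac{\kappa\Lambda}{2(1+\eps)^2}+\frac{\kappa}{2\phi^2}\nabla\phi\cdot(\Sigma-\kappa S)\nabla\phi .
\]
Letting $\eps\to0$ gives $\gamma\ge\kappa\Lambda/2>0$. For two assets, $\kappa=\Sigma/S$ and $\Lambda=\pi^2\Sigma/|\Omega|^2$. $\square$

\textbf{Proof of Theorem \ref{thm:opt}(i)}:
Fix $\eps\in(0,1)$ and put $\gamma'=\gamma/(1-\eps)^2$. For all large $\lambda$ we build a curve that guarantees expected utility $1-(\gamma'+2\eps)\lambda^{-2}$ and whose reserves are worth at most $(1+\eps)\lambda$. Letting $\eps\to0$ slowly with $\lambda$ then gives the claim. In this proof $K$ and $c$ depend only on $U$ and $\cD$, while $K_\eps$ and $O_\eps$ may also depend on $\eps$.

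\emph{Step 1: an approximate solution of $\cL[v]=\gamma$.} Define the barrier
\[
B(y)=L+\sum_i\frac1{\mu_i+y_i},\qquad y\in\Omega .
\]
The constant $L\ge\operatorname{diam}\Omega$ will be fixed in Step 5 and depends only on $U$ and $\cD$. Choose a smooth domain $\Omega'$ with $(1-\eps)\overline\Omega\subset\Omega'$ and $\overline{\Omega'}\subset\Omega$. Put
\[
N=1+\max_{\overline{\Omega'}}B,\qquad \nu=\eps/N,\qquad N'=N+\gamma'/\nu .
\]
We use the following case of the existence theorem of Amann and Crandall \cite{AmC}. Let $f$ be smooth, with $|f(s,\xi)|\le k(|s|)(1+|\xi|^2)$ for an increasing function $k$. Suppose that the problem
\[
-\tfrac12\tr(\Sigma D^2u)=f(u,\nabla u)\ \text{ in }\Omega',\qquad u=0\ \text{ on }\partial\Omega'
\]
has a subsolution lying below a supersolution. Then it has a solution between them, in $W^{2,n}(\Omega')$ with $n>\dim H$. By elliptic regularity this solution is continuous on $\overline{\Omega'}$ and smooth in $\Omega'$.

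Take $f(s,\xi)=-\frac12\xi\cdot S\xi-\nu(s+N')$, with subsolution $-N'$ and supersolution $0$. Then $V=u+N'$ satisfies $\cL[V]=\nu V$ in $\Omega'$ and $V=N'$ on $\partial\Omega'$. By the definition and scaling of $\gamma$,
\[
\nu\min V\le\min_{(1-\eps)\overline\Omega}\cL[V]\le\gamma' .
\]
Hence $v=V-\min V$ satisfies
\begin{equation}\label{eq:v}
\min v=0,\qquad v\ge N\text{ on }\partial\Omega',\qquad \cL[v]\le\gamma'+\eps\text{ wherever }v<N .
\end{equation}

\emph{Step 2: the curve.} Let $F=\min(v,B)$ on $\Omega'$ and $F=B$ on $\Omega\setminus\Omega'$. By \eqref{eq:v}, $F$ is continuous and nonnegative, and it vanishes at some point $y_0$. Also $B-N\le F\le B$.

Let $\Phi$ be the convex envelope of $F$. Since $B$ is convex, $\Phi\ge B-N$, so $\Phi\to\infty$ at $\partial\Omega$. Every $y\in\Omega$ is a finite convex combination of points $y_j\in\Omega$ such that $\Phi(y)$ is the same combination of the $F(y_j)$. To see this, take a minimizing sequence of combinations of at most $l+1$ points, by Carath\'eodory's theorem, and pass to a limit. Points with positive limiting weight stay away from $\partial\Omega$. The others can be dropped, because $F\ge0$ and $\Omega$ is bounded.

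With $s_0=\Phi(R-\mu)$, define
\[
\mathcal E=\{\lambda(\mu+y)+(s-s_0)\mu:\ y\in\Omega,\ s\ge\Phi(y)\},\qquad \cR=\mathcal E+\R^l_+ .
\]
The set $\{\Phi\le s_0\}$ is compact in $\Omega$, so $\mathcal E\subset\R^l_+$ for large $\lambda$. Both $\mathcal E$ and $\cR$ are then closed and convex. The function
\[
C^\lambda(r)=\max\{s:r-s\mu\in\cR\}
\]
is concave and nondecreasing, and $\cR=\{C^\lambda\ge0\}$.

Let $g$ be a subgradient of $\Phi$ at $R-\mu$. The point $\lambda R\in\mathcal E$ minimizes the linear form $\ps-\Pi^\top g/\lambda$ over $\mathcal E$. For large $\lambda$ this form has positive coordinates, so $\lambda R$ also minimizes it over $\cR$. Thus $C^\lambda(\lambda R)=0$, and $\cR$ is the reserve set of $C^\lambda$.

\emph{Step 3: reduction to contact points.} The expected utility of a trader who arrives at the state $r\in\cR$ is
\[
\mathcal W(r)=\E\max\{U(x):x\ge0,\ r+\Delta-x\in\cR\}.
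\]
This function is nondecreasing. It is concave because $U$ is concave and $\cR$ is convex.

Put $\Gamma(y)=\lambda(\mu+y)+(F(y)-s_0)\mu$. Call $\Gamma(y)$ a \emph{contact point} if it minimizes over $\cR$ some linear form $p\ge0$ with $p\cdot\mu=1$.

Any $r\in\cR$ dominates the boundary point $r-C^\lambda(r)\mu$, which minimizes such a form $p$. This boundary point dominates a point of $\mathcal E$, which must also minimize $p$ and so has $s=\Phi(y)$. By Step 2, that point is a convex combination of points $\Gamma(y_j)$, and each of them minimizes $p$ too. So every $r\in\cR$ dominates a convex combination of contact points. It therefore suffices to bound $\mathcal W$ at contact points.

Traders choose maximal bundles, so the reserves after a trade are minimal in $\cR$ and are equal to such a combination. It therefore also suffices to bound the value of the reserves at contact points.

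Fix a contact point $\Gamma(y)$ with form $p$, and let $\xi$ be the orthogonal projection of $-\lambda p$ on $H$. Since $\mu\gg0$, the form $p$ is bounded. Thus
\begin{equation}\label{eq:contact}
F(y')\ge F(y)+\xi\cdot(y'-y)\quad\text{for all }y'\in\Omega,\qquad |\xi|\le K\lambda .
\end{equation}
Put $\theta=\xi/\lambda$.

\emph{Step 4: a feasible trade.} Write $\Delta=w\mu+\delta$, where $w=\ps\cdot\Delta$ and $\delta=\Pi\Delta$. Take $u\in\Omega$ with $0\le\theta\cdot u\le\frac12$, and a function $\sigma=\sigma(\Delta)$ with $|\sigma|\le1$. Define
\[
\alpha=\frac{w-\theta\cdot\delta-\sigma}{1-\theta\cdot u},\qquad h=\frac{\delta-\alpha u}\lambda .
\]
Then $|\alpha|\le K$, $|h|\le K/\lambda$ and $\xi\cdot h+\sigma=w-\alpha$. Suppose that, for every $\Delta$ in the support,
\begin{equation}\label{eq:slip}
y+h\in\Omega\qquad\text{and}\qquad F(y+h)\le F(y)+\xi\cdot h+\sigma .
\end{equation}
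It follows that
\[
\Gamma(y)+\Delta-\alpha(\mu+u)=\lambda(\mu+y+h)+(F(y)+w-\alpha-s_0)\mu\in\mathcal E .
\]
If $\alpha\ge0$, the trader can take the bundle $\alpha(\mu+u)$, so her utility is at least $\alpha U(\mu+u)$. If $\alpha<0$, the same bound holds because $U\ge0$. Since $\E[w]=1$ and $\E[\delta]=0$, condition \eqref{eq:slip} implies
\begin{equation}\label{eq:guarantee}
\mathcal W(\Gamma(y))\ge\frac{(1-\E[\sigma])\,U(\mu+u)}{1-\theta\cdot u}.
\end{equation}

\emph{Step 5: contact points with $F(y)=B(y)$.} Taking $y'=y_0$ in \eqref{eq:contact} gives $|\xi|\ge L/\operatorname{diam}\Omega\ge1$. Since $B\ge F$ with equality at $y$, \eqref{eq:contact} also gives $\xi=\nabla B(y)$. With $b=\mu+y$,
\[
\xi\cdot y=\sum_i\frac{\mu_i-b_i}{b_i^2}\ge\sum_i\Bigl(\frac{\mu_i}{2b_i^2}-\frac1{2\mu_i}\Bigr).
\]
Hence $b_i^{-2}\le K|\xi|\le K\lambda$ for all $i$. In particular $F(y)\le L+K\sqrt\lambda$.

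For large $\lambda$, a step of size $K/\lambda$ changes each $b_i$ by at most half. Along such a step $\|D^2B\|\le K|\xi|^{3/2}$. So \eqref{eq:slip} holds with $\sigma=K_1|\xi|^{3/2}\lambda^{-2}$, where $K_1$ does not depend on $L$ or $u$. This $\sigma$ is at most $1$ for large $\lambda$.

Take $u=\rho S\theta$, where $\rho>0$ depends only on $U$ and $\cD$. Since $|\theta|\le K$, \eqref{eq:taylor} lets us fix $\rho$ so small that $u\in\Omega$, $\theta\cdot u\le\frac12$ and $U(\mu+u)\ge1-\frac12\theta\cdot u$. Now fix $L$ so large that
\[
K_1|\xi|^{3/2}\le\tfrac\rho2\,\xi\cdot S\xi\qquad\text{whenever }|\xi|\ge L/\operatorname{diam}\Omega .
\]
Then $\sigma\le\frac12\theta\cdot u$, and \eqref{eq:guarantee} gives $\mathcal W(\Gamma(y))\ge1$.

\emph{Step 6: contact points with $F(y)=v(y)<B(y)$.} Here $y$ lies in the compact subset $\{v\le N-1\}$ of $\Omega'$, and $\xi=\nabla v(y)$. Take $u=S\theta=O_\eps(1/\lambda)$. Then $h=\delta/\lambda+O_\eps(\lambda^{-2})$. Since $F\le v$ near $y$, Taylor's theorem gives \eqref{eq:slip} for large $\lambda$ with
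\[
\sigma=\frac{\delta\cdot D^2v(y)\delta}{2\lambda^2}+\frac{K_\eps}{\lambda^3}.
\]
By \eqref{eq:taylor} and \eqref{eq:guarantee},
\[
\mathcal W(\Gamma(y))\ge1-\frac{\tr(\Sigma D^2v(y))}{2\lambda^2}-\frac12\theta\cdot S\theta+\theta\cdot S\theta-O_\eps(\lambda^{-3})
=1-\frac{\cL[v](y)}{\lambda^2}-O_\eps(\lambda^{-3}).
\]
By \eqref{eq:v}, this is at least $1-(\gamma'+2\eps)\lambda^{-2}$ for large $\lambda$.

In both Step 5 and Step 6 we have $\ps\cdot\Gamma(y)\le\lambda+F(y)\le\lambda+K_\eps\sqrt\lambda$. This proves the bound on the reserves. $\square$

We turn to the lower bounds on the loss. Define the \emph{waste} of a bundle and its average by
\[
Q(x)=\ps\cdot x-U(x),\qquad Q_T=\frac1T\sum_{t=1}^T\E[Q(x_t)].
\]
The function $Q$ is convex, nonnegative and homogeneous. It vanishes only on the ray through $\mu$.

For a builder, as for a CFMM, put $R_{t+1}=R_t+\Delta_t-x_t$ for all $t$. Within a block these vectors are bounded below by $-Km$, since they are nonnegative at its end. The identity $\Wf_T=1-Q_T+\ps\cdot(R_1-\E[R_{T+1}])/T$ therefore gives
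\begin{equation}\label{eq:waste}
\overline\Wf\le1-\liminf_TQ_T .
\end{equation}

\begin{lemma}\label{lem:lower}
Fix $\eps>0$ and $m=o(\lambda^2)$, and let $\mathcal T=\{1,m+1,2m+1,\dots\}$. Consider any random bundles $x_t\ge0$ such that, for $t\in\mathcal T$, the vector $R_t$ is nonnegative and independent of $(\Delta_k)_{k\ge t}$. Put
\[
P_t=\Pr[\ps\cdot R_t>(1+\eps)\lambda],\qquad \beta_T=\frac mT\sum_{t\in\mathcal T,\,t\le T}P_t .
\]
Then, uniformly over such processes as $\lambda\to\infty$,
\[
\liminf_T\bigl(\lambda^2Q_T+K_\eps\sqrt\lambda\,\beta_T\bigr)\ge\gamma_\eps-o(1),
\qquad\text{where }\gamma_\eps=\frac\gamma{(1+\eps)^2}-\eps .
\]
\end{lemma}
\begin{proof}
Constants here may depend on $\eps$. By the definition and scaling of $\gamma$, and a cutoff, there is $V\in C_c^\infty(H)$ with $\cL[V]\ge\gamma_\eps$ on $(1+\eps)\overline\Omega$.

Put $y_t=\Pi R_t/\lambda$. If $t\in\mathcal T$ and $\ps\cdot R_t\le(1+\eps)\lambda$, then $y_t+(1+\eps)\mu\ge R_t/\lambda\ge0$, so $y_t\in(1+\eps)\overline\Omega$. Thus
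\begin{equation}\label{eq:LV}
\E\bigl[\cL[V](y_t)\bigr]\ge\gamma_\eps-KP_t .
\end{equation}

Let $n=m\lceil\lambda^{3/2}/m\rceil$ and $\tau=n/\lambda^2$. Then $\tau\ge\lambda^{-1/2}$ and $\tau\to0$. Fix $t\in\mathcal T$. Let $\bar x$ and $\bar\Delta$ be the averages of $x_k$ and $\Delta_k$ over the window $t\le k<t+n$. Then
\[
y_{t+n}=y_t+\omega-b,\qquad\text{where }\ \omega=\frac n\lambda\Pi\bar\Delta,\quad b=\frac n\lambda\Pi\bar x .
\]
Call the window \emph{good} if $R_t$ and $R_{t+n}$ are both worth at most $(1+\eps)\lambda$ and $|\bar\Delta-\mu|\le\lambda^{-1/2}$. By Hoeffding's inequality, it fails to be good with probability at most $P_t+P_{t+n}+Ke^{-c\sqrt\lambda}$.

In a good window $|\bar x-\bar\Delta|=|R_{t+n}-R_t|/n\le K\lambda^{-1/2}$, so $\bar x=\mu+O(\lambda^{-1/2})$. With $s=\ps\cdot\bar x$, homogeneity gives $Q(\bar x)=sQ(\mu+\Pi\bar x/s)$. Convexity of $Q$ and \eqref{eq:taylor} now give
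\[
\sum_{k=t}^{t+n-1}Q(x_k)\ge nQ(\bar x)\ge\frac{1-o(1)}{2\tau}\,b\cdot Ab .
\]
We also have $V(y_{t+n})\ge V(y_t+\omega)-\nabla V(y_t+\omega)\cdot b-K|b|^2$. Add the two inequalities. The term $K|b|^2$ is absorbed in the $o(1)$, because $\tau\to0$. Minimizing over $b$ yields
\begin{equation}\label{eq:window}
V(y_{t+n})+\sum_{k=t}^{t+n-1}Q(x_k)\ge\Psi(y_t+\omega)-o(\tau),\qquad \Psi=V-\frac\tau2\nabla V\cdot S\nabla V .
\end{equation}
In any other window, \eqref{eq:window} holds with $K$ in place of $o(\tau)$, since $V$ and $\Psi$ are bounded and $Q\ge0$.

The vector $\omega$ is independent of $y_t$. It has mean zero and covariance $\tau\Sigma$, and $\E|\omega|^3\le K\tau^{3/2}$. Taylor's theorem gives
\[
\E[\Psi(y_t+\omega)]=\E[V(y_t)]+\tau\E\bigl[\cL[V](y_t)\bigr]+O(\tau^{3/2}).
\]
Taking expectations in \eqref{eq:window} and using \eqref{eq:LV},
\[
\E[V(y_{t+n})]-\E[V(y_t)]+\sum_{k=t}^{t+n-1}\E[Q(x_k)]\ge\tau(\gamma_\eps-o(1))-K(P_t+P_{t+n}).
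\]
Sum this over all $t\in\mathcal T$ with $t+n\le T$. Each trader lies in at most $n/m$ windows, and all but $2n/m$ of the terms in $V$ cancel. Divide by $T\tau/m$, use $1/\tau\le\sqrt\lambda$, and let $T\to\infty$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:opt}(ii)}:
A CFMM has no inventory bound, since its reserves can gain value as they move along the curve. We show that this happens rarely unless the waste is large. The constants below depend on $\eps$ but not on $C$.

Fix $\eps>0$. Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le1+\eps/2$, and let
\[
\mathcal N=\{x\gg0:(1-\eta)\ps\ll\nabla U(x)\ll(1+\eta)\ps\}.
\]
This is an open cone containing $\mu$. By homogeneity and compactness, $Q(x)\ge c\,\ps\cdot x\ge c\,U(x)$ outside $\mathcal N$.

Suppose $x_j\in\mathcal N$. Since $\cR$ is convex and contains $R_1$, the bundle $x_j+s(R_{j+1}-R_1)$ is feasible for trader $j$ when $s>0$ is small. Optimality gives $\nabla U(x_j)\cdot(R_{j+1}-R_1)\le0$. Hence $\ps\cdot R_{j+1}\le(1+\eps/2)\lambda$.

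Let $k=\lceil\sqrt\lambda\,\rceil$. One trade raises the value of the reserves by at most $M=\max\ps\cdot\Delta$. Take $\lambda$ so large that $kM<\eps\lambda/2$, and suppose $\ps\cdot R_t>(1+\eps)\lambda$. Then $t>k$, and each trader $j=t-k,\dots,t-1$ left reserves worth more than $(1+\eps/2)\lambda$. So each of them has $x_j\notin\mathcal N$. She was free not to trade, and therefore $Q(x_j)\ge c\,U(x_j)\ge c\,U(\Delta_j)$.

By (A2), there is $c_0>0$ with $\pi_0=\Pr[U(\Delta)\ge c_0]>0$. Either all these $k$ traders have $U(\Delta_j)<c_0$, or one of them wastes at least $cc_0$. Markov's inequality gives
\[
P_t\le(1-\pi_0)^k+K\sum_{j=t-k}^{t-1}\E[Q(x_j)],\qquad\text{so}\qquad \beta_T\le(1-\pi_0)^k+KkQ_T .
\]
Lemma \ref{lem:lower} with $m=1$ now gives $(\lambda^2+K\lambda)\liminf_TQ_T\ge\gamma_\eps-o(1)$. Apply \eqref{eq:waste} and let $\eps\to0$. $\square$

\textbf{Proof of Proposition \ref{prop:sum}}:
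On this curve $\ps\cdot R_t=\lambda$ and $\ps\cdot x_t=w_t:=\ps\cdot\Delta_t$. Let $I_t$ be the event $x_t\ne w_t\mu$. Then $R_{t+1}=R_t+\Pi\Delta_t+O(1)\mathbf 1_{I_t}$, so
\[
\E|R_{t+1}|^2\ge\E|R_t|^2+\tr\Sigma-K\lambda\Pr[I_t].
\]
The reserves are bounded, so $\liminf_T\frac1T\sum_{t\le T}\Pr[I_t]\ge c/\lambda$.

If $R_{t+1}\gg0$, then $x_t$ is a local maximizer of $U$ on the Walrasian budget set, and concavity forces $x_t=w_t\mu$. So on $I_t$ the pool runs out of some asset $i$, and the next trader gets
\[
x_{t+1,i}\le\Delta_{t+1,i}=w_{t+1}\mu_i+(\Pi\Delta_{t+1})_i .
\]
Each coordinate of $\Pi\Delta$ has mean zero and positive variance, so it is at most $-c$ with probability at least $c$. In that case $x_{t+1}$ lies in the compact set
\[
\{x\ge0:\ \ps\cdot x\le M,\ x_i\le(\ps\cdot x)\mu_i-c\},
\]
on which $Q$ is positive. Hence $\E[Q(x_{t+1})]\ge c\Pr[I_t]$, and \eqref{eq:waste} finishes the proof. $\square$

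\textbf{Proof of Theorem \ref{thm:builder}}:
Fix $\eps>0$. For large $\lambda$ we have $\lambda'\le(1+\eps)\lambda$, so Lemma \ref{lem:lower} applies with $\beta_T=0$. Use \eqref{eq:waste} and let $\eps\to0$. $\square$

\end{document}
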